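# READOUTCORE: SHARED TRANSFER AND LOW-RANK CORRECTION FOR ARBITRARY TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compact forecaster can reuse one readout in $q$ predictive directions and leave the remainder to a correction of rank $r<q$. The optimal risk of this class is known when the directions are uncorrelated, obey one common rank-one transfer, and have a future shape contained in the output basis. We remove these assumptions. For an arbitrary target, we construct an affine space of readouts, called a core, that contains a solution within $1+\epsilon$ of the optimal excess risk. Its dimension depends only on $\epsilon$, the ratio $q/(q-r)$, and a condition number measuring dependence between directions. For fixed values of these quantities, a deterministic algorithm finds such a predictor in polynomially many arithmetic operations, without increasing the correction rank. The problem is NP-hard if any one of the three is unrestricted. The construction rests on an inequality with a sharp constant. When all directions share a transfer, we also determine the risk exactly, for every transfer rank and output basis.

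## 1 INTRODUCTION

Forecasting many series over a long horizon becomes cheaper when one temporal rule serves all of them. Linear forecasters share such rules across variables or phases (Zeng et al., 2023; Lin et al., 2024). StateComp (Anonymous, 2027) adds a low-rank correction to a shared readout. The accuracy available to this design depends on how the two components divide the target.

The main theorem of StateComp, its Proposition 1, settles this question in a stylized model. There are $q$ uncorrelated histories $z_i$ with common covariance $G\succ0$, and the conditional future means are $hb^\top z_i$. The readout sees summaries $Az_i$, and its output basis represents $h$. For $r<q$, the optimal excess risk is then

$$(q-r)\|h\|_2^2\,\delta_A^2,\qquad \delta_A^2=\min_{w\in\operatorname{row}A}(b-w)^\top G(b-w).\tag{1}$$

Under these hypotheses the least-squares readout is optimal for every $r$, so the two components can be fitted in sequence.

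We ask what replaces Eq. (1) when the target has no such structure. Sequential fitting already fails when a single direction differs from the others. Even if a rank-one correction could absorb that direction entirely, least squares first spreads its error over all $q$ directions.

Two difficulties arise. First, the correction may have rank proportional to $q$ and may mix the directions, so its possible ranges cannot be enumerated. Second, it may be arbitrarily larger than the optimal error, so accuracy relative to the size of the target is insufficient.

We address both with ReadoutCore, a reweighting procedure that fixes most of the readout before the correction is chosen. The paper makes three contributions:

- We determine the optimal risk of an arbitrary target within $1+\epsilon$ using a core whose size is independent of all dimensions, and we compute a predictor with that risk (Proposition 4, the main result). Directions may be correlated, different from one another, and coupled.
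- For uncorrelated directions, we show that leaving $k$ summaries adjustable loses at most the factor $\big(1-\frac{r}{(k+1)(q-r)}\big)^{-1}$, simultaneously for all ranges of the correction. This constant is sharp (Propositions 2 and 6).
- We extend Eq. (1) exactly to every shared transfer and output basis, and we show that none of the three restrictions in the main result can be dropped (Propositions 5 and 7).

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

Let $z\in\mathbb R^{qv}$ and $y\in\mathbb R^{qt}$ stack the histories and futures of $q$ directions, with finite second moments. Given $A\in\mathbb R^{J\times v}$ and $\Phi\in\mathbb R^{t\times d}$, we study the same class as StateComp,

$$\widehat y=(I_q\otimes\Phi CA)z+Kz,\qquad C\in\mathbb R^{d\times J},\quad\operatorname{rank}K\le r.$$

We take $1\le r<q$, since $r=0$ is ordinary least squares. Put $\Sigma=\mathbb E[zz^\top]$ and $T=\mathbb E[yz^\top]\Sigma^\dagger$. Excess risk means $\mathbb E\|y-\widehat y\|^2-\mathbb E\|y-Tz\|^2$. It is the excess over the Bayes risk whenever the conditional mean is linear.

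Unmarked matrix norms are Frobenius norms, and $\operatorname{tail}_r(D)=\sum_{j>r}\sigma_j(D)^2$. With $Z=T\Sigma^{1/2}$ and $X=(I_q\otimes A)\Sigma^{1/2}$, the excess risk is $\|Z-(I_q\otimes\Phi C)X-K\Sigma^{1/2}\|^2$. By Eckart & Young (1936), its minimum over $K$ and its joint minimum are

$$F(C)=\operatorname{tail}_r\big(Z-(I_q\otimes\Phi C)X\big),\qquad \mathcal E_r=\min_C F(C).\tag{2}$$

An optimal $K$ is obtained by projecting $T-I_q\otimes\Phi CA$ onto the $r$ leading left singular vectors of the matrix in Eq. (2).

### 2.2 SUMMARIES, PROJECTORS, AND CORES

The summaries have second moment $\Omega=XX^\top$. We measure their dependence by a number $\kappa\ge1$, given with a matrix $G_0\succeq0$, such that

$$\kappa^{-1}I_q\otimes G_0\preceq\Omega\preceq I_q\otimes G_0 .$$

The model of Eq. (1) has $\kappa=1$. Every nonsingular $\Omega$ admits a finite $\kappa$, and the rest of $\Sigma$ is unrestricted. Summary components in $\ker G_0$ vanish almost surely. Deleting them and changing bases preserves the class of predictors, so we assume $G_0=I_J$ and $\Phi^\top\Phi=I_d$.

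A *residual projector* is an orthogonal projector whose kernel has dimension at most $r$. Minimizing over residual projectors of the appropriate size gives

$$\operatorname{tail}_r(D)=\min_P\|PD\|^2=\min_P\|PD^\top\|^2.\tag{3}$$

The quantity $F_P(C)=\|P(Z-(I_q\otimes\Phi C)X)\|^2$ is the excess risk left by the best correction with range in $\ker P$. A *core* is an affine space of readouts.

Operation counts refer to exact real arithmetic with comparisons and real roots of univariate polynomials, the operations needed for an exact singular value decomposition.

## 3 METHODOLOGY

ReadoutCore first reduces the number of adjustable output shapes and then the number of adjustable summaries. A global search handles the few coefficients that remain.

### 3.1 CORE SELECTION BY REWEIGHTING

Suppose first that $\kappa=1$. We maintain a weight matrix that discounts about $r$ large residual directions, and a second matrix that shrinks at most $k$ summaries. The readout is refitted by weighted least squares until the weights stabilize (Appendix A). The shrunken summaries stay adjustable, and all other coefficients are frozen.

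If $\gamma=r/[(k+1)(q-r)]<1$, the limit of small stopping tolerances gives an offset $C_0$ and a projector $\Pi$ of rank at most $k$ with

$$\min_{\Xi}F_P(C_0+\Xi\Pi)\le\frac1{1-\gamma}\min_CF_P(C)\qquad\text{for every residual projector }P.\tag{4}$$

For six weekly contrasts and a rank-one correction, a single readout is therefore within $5/4$ of optimal, whatever the target. One adjustable summary lowers the factor to $10/9$.

### 3.2 CORRELATED DIRECTIONS

The transposed argument reduces the number of output shapes for every $\kappa$, with $\gamma$ multiplied by $\kappa$. Reducing the summaries takes more work, because shrinking them does not commute with $\Omega$. We begin with a core built for $\Omega=I$, which loses a factor of at most $2\kappa$. We then enlarge it so that it nearly contains a gradient step from each of its points, for every $P$. Repeated enlargement reduces the loss geometrically (Appendix B.2).

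### 3.3 CORE SIZE AND THE GENERAL ORACLE

For every target, every $\epsilon\in(0,1]$, and every tolerance $\zeta>0$, these steps produce a core containing a readout $\widehat C$ with

$$\mathcal E_r\le F(\widehat C)\le(1+\epsilon)\mathcal E_r+\zeta.\tag{5}$$

The dimension $p$ of the core satisfies

$$p=O\!\left(\frac{r^2}{\epsilon^2(q-r)^2}\right)\ \text{ if }\kappa=1,\qquad p\le\left(\frac{2\kappa q}{\epsilon(q-r)}\right)^{O(\kappa\log(2\kappa/\epsilon))}\ \text{ in general}.\tag{6}$$

For bounded $p$, finding $\widehat C$ and its correction takes a number of operations polynomial in the dimensions and in $\log(2+\mathbb E\|y\|^2/\zeta)$ (Proposition 4). The rank enters Eq. (6) only through $r/q$. In particular, the result covers $r=0.99q$, where many distant readouts can all be optimal.

### 3.4 EXACT RISK OF A SHARED TRANSFER

Let $\Sigma=I_q\otimes G$ and $T=I_q\otimes M$, with $M$ of any rank and $\Phi$ arbitrary. Let $P_\Phi$ and $Q_A$ project onto $\operatorname{col}\Phi$ and $\operatorname{row}(AG^{1/2})$, and put $E_0=MG^{1/2}-P_\Phi MG^{1/2}Q_A$. Proposition 5 gives

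$$\mathcal E_r=q\|E_0\|^2-r\max_{0\le\alpha\le1}\ \inf_{\nu\in\mathbb R}\ \lambda_{\max}\!\Big(E_0\big(I-\tfrac{r\alpha}{q}Q_A\big)^{-1}E_0^\top+\nu(P_\Phi-\alpha I)\Big).\tag{7}$$

For $M=hb^\top$ with $h\in\operatorname{col}\Phi$, this reduces to Eq. (1).

## 4 RELATED WORK

**Structured and low-rank approximation.** Without the readout, Eq. (2) is reduced-rank regression (Izenman, 1975). With it, the closest result is Eq. (1). For general affine structures, Cifuentes (2019) gives a semidefinite relaxation of the nearest rank-deficient matrix that is exact under low noise. Musco et al. (2019) fit low-rank plus block-diagonal matrices with unrelated blocks, at the price of a larger rank and an additive error proportional to the squared norm of the input. Razenshteyn et al. (2016) obtain relative error for weighted approximation, in time exponential in the rank. We follow them in finishing with a polynomial system in few variables. Our variables describe the readout, which is why the rank can grow.

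**Subset selection and reweighting.** For scalar outputs, white histories, and uncoupled directions, Eq. (2) asks for the $q-r$ coefficient vectors of least variance. That problem is NP-hard (Kel'manov & Pyatkin, 2011) and has no fully polynomial scheme unless P = NP (Kel'manov & Romanchenko, 2014). Shenmaier (2012) gives a polynomial-time approximation scheme for every subset size. Coupling replaces subsets by arbitrary subspaces, and Proposition 7 shows that a scheme for every size is then impossible unless P = NP.

The idea of determining a mean outside a small subspace comes from list-decodable estimation (Diakonikolas et al., 2020), and cost-preserving dimension reduction is standard in clustering (Feldman et al., 2018). Our iteration combines log-determinant reweighting for rank (Mohan & Fazel, 2012) with a scaling in the manner of Tyler (1987). That scaling has been used for subspace recovery (Zhang, 2012) and related to operator scaling (Franks & Moitra, 2020). We know of no earlier form of Eq. (4) or of the guarantee in Eqs. (5) and (6).

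## 5 ABLATION OF THE ASSUMPTIONS

**Number of adjustable summaries.** Whenever $k+1$ divides $r$, some target makes the factor in Eq. (4) best possible. If $\gamma\ge1$, no finite factor holds for all targets (Proposition 6). These statements concern cores that serve every $P$.

**Accuracy, rank ratio, and correlation.** Table 1 frees one quantity at a time. Each row already holds for scalar outputs in each direction.

Table 1: Approximation factors for $\mathcal E_r$ that are NP-hard to achieve (Proposition 7).

| Unrestricted quantity | Rank | Correlation | Factor |
|---|---|---|---|
| $1/\epsilon$ | $r=q/2$ | $\kappa=1$ | $1+q^{-3}$ |
| $q/(q-r)$ | $r=q-1$ | $\kappa=1$ | $2^q$ |
| $\kappa$ | $r=q/2$ | unrestricted | $2^q$ |

## 6 CONCLUSION

A shared readout interacts with a low-rank correction through only a few of its coefficients, up to a small relative error. This extends the StateComp oracle to arbitrary targets and correlated directions, and an exact formula remains available for every shared transfer. The analysis takes second moments as given and counts exact arithmetic operations. We have not analyzed sampling error or bit complexity, and we do not claim that the core size for $\kappa>1$ is optimal.

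## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

Anonymous. StateComp: Shared transfer of seasonal states for compact forecasting. ICLR submission, 2027.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

D. Cifuentes. A convex relaxation to compute the nearest structured rank deficient matrix. arXiv:1904.09661, 2019.

I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973, 2020.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for k-means, PCA and projective clustering. arXiv:1807.04518, 2018.

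C. Franks and A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071, 2020.

A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5(2):248–264, 1975.

A. V. Kel'manov and A. V. Pyatkin. NP-completeness of some problems of a vectors subset choice. *Journal of Applied and Industrial Mathematics*, 5(3):352–357, 2011.

A. V. Kel'manov and S. M. Romanchenko. FPTAS for solving a problem of search for a vector subset. *Diskretnyi Analiz i Issledovanie Operatsii*, 21(3):41–52, 2014.

S. Lin, W. Lin, W. Wu, H. Chen, and J. Yang. SparseTSF: Modeling long-term time series forecasting with 1k parameters. In *ICML*, 2024.

K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *Journal of Machine Learning Research*, 13:3441–3473, 2012.

C. Musco, C. Musco, and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. arXiv:1904.09841, 2019.

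I. Razenshteyn, Z. Song, and D. P. Woodruff. Weighted low rank approximations with provable guarantees. In *STOC*, 2016.

V. V. Shenmaier. Approximation scheme for one problem of a vector subset choice. *Journal of Applied and Industrial Mathematics*, 6(3):381–386, 2012.

J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28(2):246–267, 2003.

D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251, 1987.

A. Zeng, M. Chen, L. Zhang, and Q. Xu. Are transformers effective for time series forecasting? In *AAAI*, 2023.

T. Zhang. Robust subspace recovery by Tyler's M-estimator. arXiv:1206.1386, 2012.

## A MODEL AND OPTIMIZATION DETAILS

### A.1 THE ONE-SIDED PROBLEM

We apply the same construction to each side of the readout, so $d$ and $J$ denote generic dimensions until Appendix B.3. Fix $\Theta\in\mathbb R^{n\times qJ}$ and $B\in\mathbb R^{n\times qd}$ with $\kappa_B^{-1}I\preceq B^\top B\preceq I$. For $C\in\mathbb R^{d\times J}$ and a residual projector $P$ on $\mathbb R^n$, set

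$$\mathcal L(C)=B(I_q\otimes C),\qquad g_P(C)=\|P(\Theta-\mathcal L(C))\|^2,\qquad s=\frac{q-r}{\kappa_B}.$$

We use two facts repeatedly:

$$\mathcal L(C)(I_q\otimes S)=\mathcal L(CS),\qquad\|P\mathcal L(C)\|^2\ge s\|C\|^2.\tag{8}$$

The first is immediate. For the second, let $c$ be a column of $C$. The matrix $B(I_q\otimes c)$ has $q$ singular values, each at least $\|c\|/\sqrt{\kappa_B}$, so Eq. (3) gives $\|PB(I_q\otimes c)\|^2\ge s\|c\|^2$. Now sum over the columns.

Consequently $g_P$ has a unique minimizer $C_P$. Taking $B=X^\top$ also shows that $F$ is coercive, so it attains its minimum on every core.

For a matrix $V$ with $q\times q$ square blocks, let $\operatorname{ptr}V$ be the sum of its diagonal blocks. Thus $\operatorname{tr}[V(I_q\otimes S)]=\operatorname{tr}[(\operatorname{ptr}V)S]$.

### A.2 REWEIGHTING AND TERMINATION

Choose an integer $k\ge0$ and tolerances $\theta\in(0,1]$ and $\zeta>0$. Put

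$$\beta=r+2\theta n,\qquad\lambda=\frac{(1+\theta)\beta}{k+1},\qquad\mu_0=\frac\zeta\beta .$$

Starting from $W=I_n$, repeat the following steps.

1. Choose $C$ to minimize $\|W^{1/2}(\Theta-\mathcal L(C))\|^2$. Set $D=\Theta-\mathcal L(C)$ and $H=\operatorname{ptr}(D^\top WD)$, with eigenvalues $h_j$.
2. Let $\mu$ be the least number at least $\mu_0$ for which $\tau=\sum_j\min(h_j/\mu,\lambda)\le\beta$.
3. Let $S$ have the eigenvectors of $H$, with eigenvalue $\lambda\mu/h_j$ where $h_j>\lambda\mu$ and eigenvalue $1$ elsewhere. Set $Y=I_n+\mu^{-1}D(I_q\otimes S)D^\top$.
4. If $(1+\theta)^{-1}I\preceq W^{1/2}YW^{1/2}\preceq(1+\theta)I$, stop. Otherwise replace $W$ by $Y^{-1}$.

The output is the projector $\Pi$ onto $\operatorname{range}(I-S)$ and the offset $C_0=C(I-\Pi)$. The normal equations of step 1 are

$$\langle WD,\mathcal L(\Delta)\rangle=0\qquad\text{for all }\Delta.\tag{9}$$

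**Proposition 1 (Termination).** *The iteration stops within $1+8\theta^{-2}[1+\beta\log(1+\|\Theta\|^2/\mu_0)]$ rounds, and $\operatorname{rank}\Pi\le k$.*

*Proof.* For $W\succ0$, arbitrary $C$, $0\prec S\preceq I$, and $\mu\ge\mu_0$, define $Y$ as in step 3 and let

$$\Psi=\operatorname{tr}(WY)-\log\det W-n+\beta\log(\mu/\mu_0)-\lambda\log\det S .$$

Since $Y\succeq I$, we have $\Psi\ge0$.

Steps 1–3 minimize $\Psi$ for fixed $W$. Indeed, Eqs. (8) and (9) give $\langle WD,\mathcal L(\Delta)(I_q\otimes S)\rangle=0$, so the chosen $C$ is optimal for every $S$ and $\mu$. The terms involving $S$ are $\operatorname{tr}(HS)/\mu-\lambda\log\det S$. Hadamard's inequality allows $S$ to be diagonal in an eigenbasis of $H$, and scalar minimization gives step 3. The derivative of the resulting function with respect to $\log\mu$ is $\beta-\tau$. This is nondecreasing in $\mu$, so step 2 is optimal.

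Comparison with $C=0$, $S=I$, and $\mu=\mu_0+\|\Theta\|^2$ bounds the first value of $\Psi$ by $1+\beta\log(1+\|\Theta\|^2/\mu_0)$. Replacing $W$ by $Y^{-1}$ lowers $\Psi$ by $\sum_i(x_i-1-\log x_i)$, where the $x_i$ are the eigenvalues of $W^{1/2}YW^{1/2}$. If the test in step 4 fails, one summand is at least $\theta^2/8$. This bounds the number of rounds.

Each $h_j>\lambda\mu$ contributes $\lambda$ to $\tau$. Hence $\operatorname{rank}\Pi\le\beta/\lambda<k+1$. □

## B A UNIFORM CORE AND THE GENERAL ORACLE

### B.1 ONE CORE FOR ALL CORRECTIONS

Define

$$\gamma=\frac r{(k+1)s},\qquad\gamma_\theta=\frac{(1+\theta)\lambda}s=\frac{(1+\theta)^2(r+2\theta n)}{(k+1)s}.$$

Then $\gamma_\theta\to\gamma$ as $\theta\to0$, and $\gamma_\theta\le2\gamma$ for $\theta=1/(10n)$.

**Proposition 2 (Uniform core).** *If $\gamma_\theta<1$, the output of the iteration satisfies, for every residual projector $P$,*

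$$g_P(C_0+C_P\Pi)\le\frac{g_P(C_P)+\zeta}{1-\gamma_\theta}.\tag{10}$$

*If $\gamma<1$, some pair $(C_0,\Pi)$ with $\operatorname{rank}\Pi\le k$ satisfies $g_P(C_0+C_P\Pi)\le g_P(C_P)/(1-\gamma)$ for every $P$.*

*Proof.* Use the quantities of the final round. Fix $P$ and write

$$g=g_P(C_P),\quad\widetilde D=D(I_q\otimes S^{1/2}),\quad\Delta=(C_P-C)S^{1/2},\quad a=\|P\mathcal L(\Delta)\|^2 .$$

We have $P\widetilde D=E+P\mathcal L(\Delta)$, where $E=P(\Theta-\mathcal L(C_P))(I_q\otimes S^{1/2})$. Since $S\preceq I$, we have $\|E\|^2\le g$. The normal equations for $C_P$ give

$$\langle E,P\mathcal L(\Delta)\rangle=\langle P(\Theta-\mathcal L(C_P)),\mathcal L(\Delta S^{1/2})\rangle=0 .$$

Therefore $\|P\widetilde D\|^2\le g+a$ and $a=\langle P\widetilde D,\mathcal L(\Delta)\rangle$. Equation (9), applied to $\Delta S^{1/2}$, gives $\langle W\widetilde D,\mathcal L(\Delta)\rangle=0$. Subtracting and using the Cauchy–Schwarz inequality,

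$$a=\operatorname{tr}\big[(P-W)\widetilde D\mathcal L(\Delta)^\top\big]\le\|(P-W)W^{-1/2}\|\;\|W^{1/2}\widetilde D\mathcal L(\Delta)^\top\|.\tag{11}$$

For the second factor, use $\mathcal L(\Delta)^\top\mathcal L(\Delta)\preceq I_q\otimes\Delta^\top\Delta$, then $S^{1/2}HS^{1/2}\preceq\lambda\mu I$, then Eq. (8):

$$\|W^{1/2}\widetilde D\mathcal L(\Delta)^\top\|^2\le\operatorname{tr}[S^{1/2}HS^{1/2}\Delta^\top\Delta]\le\lambda\mu\|\Delta\|^2\le\frac{\lambda\mu a}s .$$

For the first factor, the stopping rule gives $W^{-1}\preceq(1+\theta)Y$ and $\operatorname{tr}W+\tau=\operatorname{tr}(WY)\le(1+\theta)n$. Since $Y=I+\widetilde D\widetilde D^\top/\mu$,

$$\begin{aligned}\|(P-W)W^{-1/2}\|^2&=\operatorname{tr}(PW^{-1})-2\operatorname{tr}P+\operatorname{tr}W\\&\le\frac{(1+\theta)(g+a)}\mu+(n-\operatorname{tr}P)+\theta(n+\operatorname{tr}P)-\tau\\&\le\frac{(1+\theta)(g+a)}\mu+\beta-\tau .\end{aligned}$$

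In step 2, either $\tau=\beta$ or $\mu=\mu_0$, so $\mu(\beta-\tau)\le\zeta$. Square Eq. (11), divide by $a$ if it is positive, and use $\lambda/s<1$. This yields $a\le\gamma_\theta(g+a)+\zeta$, that is,

$$g+a\le\frac{g+\zeta}{1-\gamma_\theta}.$$

Because $S^{1/2}(I-\Pi)=I-\Pi$, we have $C_P-(C_0+C_P\Pi)=\Delta(I-\Pi)$. The normal equations for $C_P$ now give

$$g_P(C_0+C_P\Pi)=g+\|P\mathcal L(\Delta)(I_q\otimes(I-\Pi))\|^2\le g+a,$$

which proves Eq. (10).

Taking $P=I$ and using $C_0\Pi=0$ with Eq. (8) bounds the offset:

$$\sqrt s\,\|C_0\|\le\|\Theta\|+\sqrt{(\|\Theta\|^2+\zeta)/(1-\gamma_\theta)}.\tag{12}$$

Let $\theta=\zeta\to0$. The offsets stay bounded and the projectors of rank at most $k$ form a compact set. Along a convergent subsequence, Eq. (10) passes to the limit for each $P$. □

### B.2 ENLARGEMENT UNDER CORRELATION

In this subsection $B^\top B=I$, so $s=q-r$. Given $\kappa^{-1}I\preceq\Omega\preceq I$, define

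$$f_P(C)=\|P(\Theta-\mathcal L(C))\Omega^{1/2}\|^2,\qquad f_P^*=\min_Cf_P(C).$$

Note that $f_P\le g_P\le\kappa f_P$.

**Proposition 3 (Core enlargement).** *Let $\delta\in(0,1]$ and $\omega=q/(\delta s)$. From any $C_0$ and any orthogonal projector $\Pi$, one can compute in polynomially many operations an orthogonal projector $\Pi'\succeq\Pi$ with*

$$\operatorname{rank}\Pi'+d\le3\omega^2(\operatorname{rank}\Pi+d)$$

*such that, for every residual projector $P$,*

$$\min_\Xi f_P(C_0+\Xi\Pi')\le\Big(1-\frac1\kappa+4\delta\kappa\Big)\min_\Xi f_P(C_0+\Xi\Pi)+\frac{f_P^*}\kappa .$$

*Proof.* Put $b=\operatorname{rank}\Pi$, $m=\lceil q\omega d\rceil$, and $D_0=(\Theta-\mathcal L(C_0))(I_q\otimes(I-\Pi))$. Let $Q$ project onto the span of $\operatorname{range}(I_q\otimes\Pi)$ and the $r+m$ leading right singular vectors of $D_0$, using all of them if there are fewer. Let $\Pi'$ project onto the span of $\operatorname{range}\Pi$ and the eigenvectors of $\operatorname{ptr}(\Omega Q\Omega)$ with eigenvalue above $\delta s$.

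The trace of $\operatorname{ptr}(\Omega Q\Omega)$ is at most $\operatorname{rank}Q\le q(b+1+\omega d)$. Hence $\operatorname{rank}\Pi'\le b+\omega(b+1+\omega d)$, which implies the rank bound.

Fix $P$ and $C=C_0+\Xi\Pi$. Put $D=\Theta-\mathcal L(C)$ and $g=\|PD\|^2$. Since $D(I_q\otimes(I-\Pi))=D_0$, we have $\operatorname{tail}_r(D_0)\le g$ and $D(I-Q)=D_0(I-Q)$. Thus

$$\|D(I-Q)\|_{\rm op}^2\le\sigma_{r+m+1}(D_0)^2\le g/m .$$

Define $\Gamma$ by $\langle\Gamma,\Delta\rangle=\langle PD,\mathcal L(\Delta)\Omega\rangle$ for all $\Delta$. If $\Delta\Pi'=0$, then

$$\|\mathcal L(\Delta)\Omega Q\|^2=\operatorname{tr}[\Delta^\top\Delta\operatorname{ptr}(\Omega Q\Omega)]\le\delta s\|\Delta\|^2 .$$

Moreover, the nuclear norm of $\mathcal L(\Delta)\Omega$ is at most $q\sqrt d\,\|\Delta\|$. Splitting $PD=PDQ+PD(I-Q)$ gives

$$\langle\Gamma,\Delta\rangle\le\sqrt{g\delta s}\,\|\Delta\|+\sqrt{g/m}\;q\sqrt d\,\|\Delta\|\le2\sqrt{g\delta s}\,\|\Delta\| .$$

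The choice $\Delta=\Gamma(I-\Pi')$ shows that

$$\|\Gamma(I-\Pi')\|^2\le4\delta sg\le4\delta s\kappa f_P(C).\tag{13}$$

Let $\Lambda=\operatorname{ptr}(B^\top PB)$. Then $\|P\mathcal L(\Delta)\|=\|\Lambda^{1/2}\Delta\|$, and $\Lambda\succeq sI$ by Eq. (8). For every $\Delta$,

$$\kappa^{-1}\|\Lambda^{1/2}\Delta\|^2\le f_P(C+\Delta)-f_P(C)+2\langle\Gamma,\Delta\rangle\le\|\Lambda^{1/2}\Delta\|^2 .$$

Minimizing the resulting lower bound on $f_P(C+\Delta)$ gives $f_P(C)-f_P^*\le\kappa\|\Lambda^{-1/2}\Gamma\|^2$. The step $\Delta=\Lambda^{-1}\Gamma\Pi'$ stays in the enlarged core. The upper bound and Eq. (13) give

$$\begin{aligned}f_P(C+\Delta)&\le f_P(C)-\|\Lambda^{-1/2}\Gamma\|^2+\|\Lambda^{-1/2}\Gamma(I-\Pi')\|^2\\&\le f_P(C)-\frac{f_P(C)-f_P^*}\kappa+4\delta\kappa f_P(C).\end{aligned}$$

Minimizing over $\Xi$ completes the proof. □

### B.3 JOINT OPTIMIZATION OF THE READOUT AND CORRECTION

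We use the following sampling theorem (Basu et al., 2006, Chapter 13). Given $m$ real polynomials of degree at most $e\ge2$ in $p$ variables, one can compute, in $(me)^{O(p+1)}$ operations, a finite set of points realizing every sign pattern that the polynomials attain on $\mathbb R^p$. Each point is given by rational functions of a real root of a univariate polynomial.

Return to the setting of Section 2, and let

$$N=q+v+t+d+J+\kappa+\epsilon^{-1}+\log(2+\mathbb E\|y\|^2/\zeta).$$

**Proposition 4 (General oracle).** *For every target, $1\le r<q$, $\epsilon\in(0,1]$, and $\zeta>0$, a deterministic algorithm computes in $N^{O(1)}$ operations a core whose dimension $p$ satisfies Eq. (6). In $N^{O(p+1)}$ further operations, it finds a readout in this core and a correction of rank at most $r$ with excess risk at most $(1+\epsilon)\mathcal E_r+\zeta$.*

*Proof.* Put $\eta=\epsilon/20$ and $\zeta'=\zeta/8$. Every call to the iteration uses $\theta=1/(10n)$ and tolerance $\zeta'$. We show that each of three stages raises the attainable risk $x$ to at most $(1+3\eta)x+2\zeta'$. Their composition then gives Eq. (5).

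*Output shapes.* For a residual projector $P$ on $\mathbb R^{qv}$,

$$\|P(Z-(I_q\otimes\Phi C)X)^\top\|^2=\|P(Z^\top(I_q\otimes\Phi)-X^\top(I_q\otimes C^\top))\|^2+\|PZ^\top(I_q\otimes(I-\Phi\Phi^\top))\|^2 .$$

The last term is nonnegative and independent of $C$. Apply Proposition 2 to the first term on the right, with variable $C^\top$, $B=X^\top$, $\kappa_B=\kappa$, and

$$k=\Big\lfloor\frac{2\kappa r}{\eta(q-r)}\Big\rfloor .$$

Then $\gamma_\theta\le\eta$. We obtain a core $\{C_1+UC'\}$, where $U$ has $d'\le k$ orthonormal columns. Minimizing over $P$ shows that its optimum is at most $(\mathcal E_r+\zeta')/(1-\eta)$. If $d'=0$, we are done.

*Summaries.* Put $T_A=ZX^\top\Omega^{-1}$, so that $(Z-T_AX)X^\top=0$. For a residual projector on $\mathbb R^{qt}$,

$$F_P(C)=\|P(T_A-I_q\otimes\Phi C)\Omega^{1/2}\|^2+\|P(Z-T_AX)\|^2.\tag{14}$$

For $\Omega=I$, this identity and Proposition 2 also prove Eq. (4). On the current core, the first term is $f_P(C')$ with $B=I_q\otimes\Phi U$ and $\Theta=T_A-I_q\otimes\Phi C_1$. The second is nonnegative and independent of $C'$.

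If $\kappa=1$, then $f_P=g_P$. A second use of Proposition 2 with the same $k$ completes this stage, with $p\le k^2$.

For general $\kappa$, use Proposition 2 with $k_0=\lfloor4r/(q-r)\rfloor$, so that $\gamma_\theta\le1/2$. The minimum of $f_P$ on the resulting core is at most $2(\min g_P+\zeta')\le2\kappa(f_P^*+\zeta')$. Apply Proposition 3 a total of $\ell=\lceil2\kappa\log(2\kappa/\eta)\rceil$ times with $\delta=\eta/(4\kappa^2)$. Its contraction factor is $1-(1-\eta)/\kappa\le e^{-1/(2\kappa)}$. Summing the geometric series bounds the final minimum by

$$\frac{f_P^*}{1-\eta}+2\kappa e^{-\ell/(2\kappa)}(f_P^*+\zeta')\le(1+3\eta)f_P^*+2\zeta'$$

for every $P$. The dimension is at most $d'(3\omega^2)^\ell(k_0+d')$ with $\omega=4\kappa^2q/[\eta(q-r)]$, which gives Eq. (6).

Since $\|Z\|^2\le\mathbb E\|y\|^2$ and $\|T_A\|^2\le\kappa\|Z\|^2$, Eq. (12) and Proposition 1 bound the cost of both stages by $N^{O(1)}$.

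*Search within the core.* Parametrize the core by $\xi\in\mathbb R^p$. Let $D(\xi)$ be the matrix in Eq. (2), and let $\lambda_1(\xi)\ge\dots\ge\lambda_n(\xi)$ be the eigenvalues of $D(\xi)D(\xi)^\top$, where $n=qt$. A minimizer $\xi^*$ on the core has risk at most $2\|Z\|^2+\zeta$. Take the thresholds $\vartheta_i=(1+\eta)^i\zeta'/n$, from $i=0$ to the first one above this bound.

The coefficients in $x$ of $\det((x+\vartheta_i)I-D(\xi)D(\xi)^\top)$ form $N^{O(1)}$ polynomials in $\xi$ of degree at most $2n$. Interpolation computes them in $N^{O(p+1)}$ operations. Descartes' rule of signs is exact for real-rooted polynomials, so their signs determine how many eigenvalues exceed each threshold.

The sampling theorem supplies a point $\xi$ with the same signs as $\xi^*$. For $j>r$, let $\vartheta_i$ be the least threshold with $\lambda_j(\xi^*)\le\vartheta_i$. Then

$$\lambda_j(\xi)\le\vartheta_i\le(1+\eta)\lambda_j(\xi^*)+\zeta'/n .$$

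Summing over $j>r$ gives the bound for this stage. Return the sample point with least $F$, together with the correction described after Eq. (2). □

## C AN EXACT ORACLE FOR SHARED TRANSFERS

**Proposition 5 (Shared-transfer oracle).** *If $\Sigma=I_q\otimes G$ and $T=I_q\otimes M$, then Eq. (7) holds for every $A$, $\Phi$, and $r<q$. If $\operatorname{col}M\subseteq\operatorname{col}\Phi$, its value is $q\|E_0\|^2-r\sigma_1(E_0)^2$.*

*Proof.* The residual is $I_q\otimes(E_0+\Delta)$, where $\Delta$ ranges over the matrices satisfying $\Delta=P_\Phi\Delta Q_A$. These are orthogonal to $E_0$. As in the proof of Eq. (1) by Anonymous (2027), the $r$ largest singular values of the residual coincide. Hence

$$\mathcal E_r=q\|E_0\|^2+\min_{\|u\|=\|w\|=1}\ \min_\Delta\big[q\|\Delta\|^2-r(u^\top E_0w+u^\top\Delta w)^2\big].$$

Fix $u,w$, and put $a=u^\top E_0w$ and $c=\|P_\Phi u\|\,\|Q_Aw\|\le1$. An optimal $\Delta$ is a multiple of $P_\Phi uw^\top Q_A$. The inner minimum is therefore

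$$\min_x\,[qx^2-r(a+cx)^2]=-\frac{ra^2}{1-rc^2/q}.$$

With $\alpha=\|P_\Phi u\|^2$, the denominator equals $w^\top(I-\frac{r\alpha}qQ_A)w$. Optimizing this Rayleigh quotient over $w$ gives

$$\mathcal E_r=q\|E_0\|^2-r\max_{0\le\alpha\le1}\ \max_{\|u\|=1,\ u^\top B_\alpha u=0}u^\top Y_\alpha u,\tag{15}$$

where $Y_\alpha=E_0(I-\frac{r\alpha}qQ_A)^{-1}E_0^\top$ and $B_\alpha=P_\Phi-\alpha I$. An empty maximum is $-\infty$.

By the minimax theorem, $\inf_\nu\lambda_{\max}(Y_\alpha+\nu B_\alpha)$ is the maximum of $\operatorname{tr}(VY_\alpha)$ over $V\succeq0$ with $\operatorname{tr}V=1$ and $\operatorname{tr}(VB_\alpha)=0$. We apply the rank-one decomposition of Sturm & Zhang (2003). The traceless symmetric matrix $V^{1/2}B_\alpha V^{1/2}$ has zero diagonal in some orthonormal basis $(o_i)$. The vectors $u_i=V^{1/2}o_i$ satisfy $V=\sum_iu_iu_i^\top$ and $u_i^\top B_\alpha u_i=0$. Thus $V$ is a convex combination of feasible rank-one matrices, and Eq. (15) equals Eq. (7).

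If $\operatorname{col}M\subseteq\operatorname{col}\Phi$, then $E_0=MG^{1/2}(I-Q_A)$. Hence $Y_\alpha=E_0E_0^\top$ for all $\alpha$, and the double maximum in Eq. (15) is $\sigma_1(E_0)^2$. □

For $M=hb^\top$ with $h\in\operatorname{col}\Phi$, we have $\sigma_1(E_0)^2=\|E_0\|^2=\|h\|^2\delta_A^2$, which recovers Eq. (1).

## D SHARPNESS AND COMPUTATIONAL LIMITS

All constructions use $t=d=1$, $\Phi=1$, and $y=Tz$. The readout is a row vector $c^\top$, and $s=q-r$.

### D.1 A COUPLED CONSTRUCTION

**Proposition 6 (Sharpness of the uniform core).** *Let $\gamma=r/[(k+1)s]$. If $\gamma<1$ and $k+1$ divides $r$, there is a target with $\kappa=1$ such that every core $\mathcal C$ of dimension at most $k$ satisfies*

$$\sup_P\frac{\min_{C\in\mathcal C}F_P(C)}{\min_CF_P(C)}\ge\frac1{1-\gamma},$$

*where the supremum is over projectors with positive denominator. If $\gamma\ge1$, there is a target for which no such core achieves a finite factor for all $P$.*

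*Proof.* Take $v=J=k+1$, $A=I$, and $\Sigma=I$. For the first claim, write $r=mJ$, so that $m=\gamma s<s$. Label the directions by $i\in\{1,\dots,s\}$ and $(i,j)\in\{1,\dots,m\}\times\{1,\dots,J\}$. Let row $(i,j)$ of $T$ be $(e_i\otimes e_j)^\top$, and let the other rows vanish.

The core is a proper affine subspace, so some unit vector $w$ has $w^\top c\le0$ throughout it. For $\alpha>0$, let $P$ project onto the span of the $s$ orthonormal vectors

$$\frac{e_i+\alpha\sum_jw_je_{(i,j)}}{\sqrt{1+\alpha^2}}\quad(i\le m),\qquad e_i\quad(m<i\le s).$$

With $\gamma'=\gamma/(1+\alpha^2)$, direct expansion gives

$$F_P(c^\top)=s\big(\|c\|^2-2\gamma'\alpha\,w^\top c+\gamma'\alpha^2\big).$$

Its unrestricted minimum is $s\gamma'(1-\gamma')\alpha^2$, while on the core it is at least $s\gamma'\alpha^2$. Let $\alpha\to0$.

If $\gamma\ge1$, then $q\ge(k+2)s$. Take $T=\operatorname{diag}(b_1^\top,\dots,b_q^\top)$, with each of $k+2$ affinely independent vectors repeated at least $s$ times. Each is the unique zero of $F_P$ for a coordinate projector $P$. A core of dimension at most $k$ misses one of them. □

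### D.2 HARDNESS CONSTRUCTIONS

Part (a) below is the subset-selection hardness cited in Section 4, written at a fixed rank ratio.

**Proposition 7 (Necessity of the three restrictions).** *For rational inputs, approximating $\mathcal E_r$ is NP-hard:*

*(a) within $1+q^{-3}$, when $\kappa=1$ and $r=q/2$;*

*(b) within $2^q$, when $\kappa=1$ and $r=q-1$;*

*(c) within $2^q$, when $r=q/2$ and $\kappa$ is unrestricted.*

*Proof.* (a) It is NP-hard to decide whether a graph on $q$ vertices has a clique of size $s=q/2$. Let $b_i$ be the edge-incidence vector of vertex $i$, padded with ones in private coordinates until $\|b_i\|^2=q$. Take $A=I$, $\Sigma=I$, and $T=\operatorname{diag}(b_i^\top)$.

The residual has orthogonal rows, so $F(c^\top)$ is the sum of the $s$ smallest values $\|b_i-c\|^2$. A set of $s$ vertices spanning $e$ edges has optimal cost $(s-1)q-2e/s$. Thus $\mathcal E_r=(s-1)(q-1)$ if a clique exists. Otherwise it is larger by at least $2/s$, a relative gap above $q^{-3}$.

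(b) We reduce from Partition, which asks whether positive integers $w_1,\dots,w_J$ admit signs $\sigma$ with $w^\top\sigma=0$. Set $q=1+J+J^2$, $v=J+1$, $A=[I_J\ 0]$, and $\Sigma=I$. Split $T$ into its $qJ$ summary columns $T_A$ and its $q$ other columns $T_\perp$. Since $r=q-1$,

$$F(c^\top)=\min_{\|x\|=1}\ \|T_A^\top x-x\otimes c\|^2+\|T_\perp^\top x\|^2 .$$

For an integer $L\ge20$, write $x=(x_0,\,u/L,\,V/L^2)$ with $u\in\mathbb R^J$ and $V\in\mathbb R^{J\times J}$. Let the $q$ blocks of $T_A^\top x$ be $u$, then the rows of $V/L$, then zeros. Let the entries of $T_\perp^\top x$ be $V_{jj}-x_0$ for $1\le j\le J$, then $w^\top u$, then zeros. These rules define an integer matrix $T$, and the objective becomes

$$\|u-x_0c\|^2+\frac{\|V-uc^\top\|^2}{L^2}+\frac{\|V\|^2\|c\|^2}{L^4}+\sum_j(V_{jj}-x_0)^2+(w^\top u)^2 .$$

If $w^\top\sigma=0$, take $c=\sigma$, $u=x_0\sigma$, and $V=x_0\sigma\sigma^\top$, with $x_0$ chosen to normalize $x$. This gives $\mathcal E_r\le J^3/L^4$.

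Conversely, put $\xi=1/(20\|w\|_1)$ and suppose that the objective is at most $\xi^2/L^2$. Then $\|u-x_0c\|$, $\|V-uc^\top\|$, $|V_{jj}-x_0|$, and $|w^\top u|$ are all at most $\xi$, and $\|V\|\|c\|\le\xi L$. If $\|c\|\le1$, then $\|u\|\le2$ and $\|V\|\le3$. If $\|c\|>1$, then $\|V\|\le L/20$ and $\|u\|\le\|V\|+\xi\le L/10$. In both cases $\|x\|=1$ forces $|x_0|\ge1/2$. Next,

$$|u_j^2-x_0^2|\le|u_j|\,|u_j-x_0c_j|+|x_0|\,|u_jc_j-x_0|\le\xi(|u_j|+2),$$

so $\big||u_j|-|x_0|\big|\le4\xi$. The signs $\sigma$ of $u$ satisfy $|x_0|\,|w^\top\sigma|\le\xi+4\xi\|w\|_1\le1/4$. The integer $w^\top\sigma$ must therefore vanish.

The ratio between negative and positive instances is at least $\xi^2L^2/J^3$. An $L$ with polynomially many digits makes it exceed $2^{2q+1}$.

(c) To the instance in (b), add $q-2$ uncorrelated directions with zero targets and history covariance $(qL^2)^{-2}I$. Keep $r$ unchanged, so that there are $2r$ directions. The old residual is a diagonal block of the new one. The new objective consequently lies between $F(c^\top)$ and $F(c^\top)+\|c\|^2/(qL^4)$. The bound for positive instances at most doubles, and the bound for negative instances is preserved. The remaining ratio exceeds $2^{2r}$. □
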